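# When Is Pulse Position Modulation Optimal for Covert Communication With Mismatched Decoders?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication with a shared key over binary-input discrete memoryless channels in the square-root regime, when the receiver uses a prescribed positive decoding metric. Zhang and Tan gave single-letter lower and upper bounds on the capacity, the lower bound being the rate of pulse position modulation (PPM). We improve both bounds. The new bounds coincide, and equal the PPM rate, whenever the decoder's score under a pulse dominates in the convex order its score under exponentially tilted noise of the same mean. For every output alphabet with at least three letters, this determines the capacity on a non-empty open set of channel–metric pairs of positive capacity; the earlier bounds meet at a positive value only on a null set. When the order is strictly reversed, the capacity strictly exceeds the PPM rate, but we do not determine its value. For ternary outputs, we characterize exactly when the PPM rate is optimal.

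## I. Introduction

A covert transmitter must deliver a message while keeping a warden uncertain whether anything was sent. On most memoryless channels this allows only $\Theta(\sqrt n)$ nats in $n$ channel uses [2]. The best constant is known when the decoder may be chosen freely [3], [4].

Zhang and Tan [1] asked what happens to this constant when the decoder must maximize a given metric. They called the answer the *covert mismatch capacity* and bounded it from both sides. Their bounds agree for matched metrics, for binary outputs and for the erasures-only metric. With three output letters there is already a gap, and it was not known whether their PPM lower bound could ever be exceeded.

We work in the model of [1]: binary inputs, finite outputs, a positive metric and the usual absolute continuity assumptions. Our contributions are as follows.

- We prove a single-letter lower bound (Theorem 1) that is never below the PPM rate and can exceed it by an arbitrarily large factor.
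- We prove a single-letter upper bound (Theorem 2) that is never above that of [1]. It is also never above, and sometimes strictly below, the covert analogue of Somekh-Baruch's later genie-aided bound [15] (Proposition 1 and Example 3).
- We give a test that certifies that the PPM rate is the capacity, and a test that certifies that it is not (Theorem 3). In non-degenerate cases, the PPM rate is optimal if the true log-likelihood ratio is a convex function of the decoder's score. It is suboptimal if that function is concave and not affine (Theorem 4).
- For ternary outputs the two tests cover every non-degenerate case and reduce to one explicit inequality (Theorem 5).

We do not determine the capacity when it exceeds the PPM rate. For larger output alphabets, we do not claim that the two tests are exhaustive.

### A. Technical challenges and solutions

The lower bound uses codewords that share many pulse positions, and such correlations can help the warden. We therefore build a reliable constant-weight code first, and then use the key to permute its coordinates. The main task is to identify when the shared positions yield a strict gain.

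Genie-aided converses for binary inputs require an inequality at *every* letter of an auxiliary output. We instead draw a competing codeword from the posterior distribution given the auxiliary output, and compute its mean score exactly (Lemma 3). The posterior probability of an input symbol, given the auxiliary outputs at all *other* positions, acts as a prior for that symbol. A code can therefore weight the auxiliary letters only through a one-parameter family, and the inequality is needed only on average.

### B. Related works

PPM was shown to be optimal for covert communication with an unrestricted decoder in [5]. We know of no improvement to the bounds of [1] for mismatched decoders. The closely related mismatch capacity per unit cost was studied by Ganti, Lapidoth and Telatar [9].

Without covertness, the basic achievable rate is the LM rate [6], [7]. Superposition coding improves on it [10], [11], even for binary inputs [12]; see also [13]. Theorem 1 is a sparse, covert form of the dual superposition rate of [10]. The converse in [1] adapts that of Asadi Kangarshahi and Guillén i Fàbregas [14]. The work closest to our converse is [15], which develops a symmetry argument of Csiszár and Narayan [8]. Stochastic decoders, which we do not consider, are treated in [16].

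We borrow leave-one-out posteriors from the analysis of iterative decoding [17]. Posterior resampling is a standard device for planted models; see, e.g., [18]. Randomly permuting a fixed code is a classical idea [21].

### C. Outline

Sections II and III give the preliminaries and the model. Section IV states the results. Sections V and VI prove the two bounds, and the appendices derive their consequences.

## II. Preliminaries

### A. Notation

Logarithms are natural. Vectors are bold, and $\mathbf U_{\setminus i}$ is $\mathbf U$ with its $i$-th entry deleted. We write $\mathbb D$ for relative entropy and $\chi_2(P\|Q)=\sum_z (P(z)-Q(z))^2/Q(z)$. We use the variational inequality

$$\mathbb D(P\|Q)\ge \mathbb E_P f-\log\mathbb E_Q e^{f}.\tag{1}$$

### B. Preliminaries on the convex order

For finitely supported laws on $\mathbb R$, write $\nu\le_{\rm cx}\nu'$ if $\int\varphi\,d\nu\le\int\varphi\,d\nu'$ for every convex $\varphi$. Each of the following is equivalent to $\nu\le_{\rm cx}\nu'$ [20, Sec. 3.A].

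- **(F1)** There is a coupling $V\sim\nu$, $V'\sim\nu'$ with $\mathbb E[V'|V]=V$ (Strassen's theorem).
- **(F2)** The means are equal, and $\int(v-\tau)^+d\nu\le\int(v-\tau)^+d\nu'$ for all $\tau$.

If also $\nu\ne\nu'$, then (F1) and Jensen's inequality give $\int\varphi\,d\nu<\int\varphi\,d\nu'$ for every strictly convex $\varphi$.

## III. Problem Setting

### A. Model

The input alphabet is $\{0,1\}$, and a silent sender transmits $0$. On input $x$, the receiver's output $Y\in\mathcal Y$ has law $P_x$ and the warden's output $Z\in\mathcal Z$ has law $Q_x$. Both channels are memoryless with finite alphabets. As in [1], we assume throughout that

$$Q_1\ne Q_0,\qquad Q_1\ll Q_0,\qquad P_1\ll P_0 .$$

After deleting outputs that never occur, $P_0$ and $Q_0$ are positive.

### B. Code and mismatched decoder

A code assigns a word $\mathbf x(m,k)\in\{0,1\}^n$ to each message $m\in\mathcal M$ and key $k\in\mathcal K$. The message and key are independent and uniform, and the key is known to the receiver but not to the warden.

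Given a metric $\mathsf q:\{0,1\}\times\mathcal Y\to(0,\infty)$, the receiver maximizes $\prod_i\mathsf q(x_i(m,k),y_i)$ over $m$. Ties count as errors. Equivalently, it maximizes the *score*

$$G(\mathbf x,\mathbf y)=\sum_{i=1}^n x_i\,g(y_i),\qquad g(y)=\log\frac{\mathsf q(1,y)}{\mathsf q(0,y)} .$$

### C. Covert mismatch capacity

Let $\widehat Q^n$ be the warden's output law, averaged over messages and keys. Let $P_{\rm err}^{\max}$ be the error probability, maximized over messages and keys.

**Definition 1.** Fix $\delta>0$. A pair $(R,R_K)$ of real numbers is *achievable* if some sequence of codes satisfies $P_{\rm err}^{\max}\to0$ and

$$\liminf_n\frac{\log|\mathcal M|}{\sqrt n}\ge R,\qquad \limsup_n\frac{\log|\mathcal K|}{\sqrt n}\le R_K,\qquad \limsup_n\mathbb D(\widehat Q^n\|Q_0^{\otimes n})\le\delta .$$

The *covert mismatch capacity* $\mathsf C_{\mathsf q,\delta}$ is the supremum of $R$ over achievable pairs.

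## IV. Main Results

Let $g_{\max}=\max_y g(y)$ and $b=g_{\max}-\min_y g(y)$. Define

$$t_\delta=\sqrt{\frac{2\delta}{\chi_2(Q_1\|Q_0)}},\qquad \mu_x=\mathbb E_{P_x}g,\qquad \Lambda(s)=\log\mathbb E_{P_0}e^{sg},\qquad J=\sup_{s\ge0}\{s\mu_1-\Lambda(s)\}.$$

The lower bound of [1, Theorem 1] is $t_\delta J$, which we call the *PPM rate*. For $p\in[0,1]$, put $P_p=(1-p)P_0+pP_1$.

### A. Lower bound

For $p\in(0,1)$, $s\ge0$ and $a\in\mathbb R$, let $f_{p,s,a}(y)=1-p+pe^{sg(y)+a}$. The LM rate at input density $p$ is

$$r(p)=\sup_{s\ge0,\,a}\big\{p(s\mu_1+a)-\mathbb E_{P_p}\log f_{p,s,a}\big\}\in[0,\log2].$$

**Theorem 1 (Lower bound).** *Let*

$$\underline{\mathsf R}=t_\delta\sup_{\substack{0<p<1,\ 0\le\rho\le1\\ s\ge0,\ a\in\mathbb R}}\frac{(1-\rho)\,r(p)+\rho\, p(s\mu_1+a)-\log\mathbb E_{P_0}f_{p,s,a}^{\,\rho}}{p}.\tag{2}$$

*Every $R<\underline{\mathsf R}$ is achievable with $R_K=t_\delta\mathbb D(Q_1\|Q_0)$. Hence $\mathsf C_{\mathsf q,\delta}\ge\underline{\mathsf R}$.*

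Taking $\rho=1$ and $a=-\Lambda(s)$ shows that $\underline{\mathsf R}\ge t_\delta J$. Our key is longer than the one in [1], but this does not affect the capacity in Definition 1.

**Example 1.** Fix $k\ge2$. Let $g=(0,1,k)$, $P_0=(1-2\epsilon,\epsilon,\epsilon)$ and $P_1=(0,1,0)$, and put $\lambda=\log(1/\epsilon)$. Since $\Lambda(s)\ge\max\{0,sk-\lambda\}$, we have $J\le\lambda/k$.

Now take $p=\epsilon\lambda$, $s=2\lambda$ and $pe^a=(1-p)\epsilon$. Then

$$r(p)\ge p\log\frac1p-p\epsilon-\mathbb E_{P_0}\log(1+\epsilon^{1-2g})\ge p\log\frac1p-p\epsilon-\epsilon(2k\lambda+3).$$

With $\rho=0$, this gives $\underline{\mathsf R}\ge t_\delta(\lambda-\log\lambda-2k-o(1))$ as $\epsilon\to0$. The capacity is thus at least $k-o(1)$ times the PPM rate.

### B. Upper bound

An *auxiliary channel* is a conditional law $P_{YU|X}$, with $U$ in any finite alphabet, whose $Y$-marginals are $P_0$ and $P_1$. Write $V_x=P_{U|X=x}$ and $m_x(u)=\mathbb E[g(Y)|X=x,U=u]$.

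**Definition 2.** An auxiliary channel is *admissible* if

$$A(p):=\sum_{u:\,V_0(u)V_1(u)>0}\frac{V_0(u)V_1(u)}{(1-p)V_0(u)+pV_1(u)}\,\big(m_0(u)-m_1(u)\big)\ \ge\ 0\quad\text{for all }p\in[0,1].\tag{3}$$

**Theorem 2 (Upper bound).** *With the infimum taken over admissible auxiliary channels,*

$$\mathsf C_{\mathsf q,\delta}\le\overline{\mathsf R}:=t_\delta\inf\mathbb D(V_1\|V_0).$$

### C. Covert mismatch capacity and the optimality of PPM

Call the channel–metric pair *regular* if $\mu_0<\mu_1<g_{\max}$. In that case $\Lambda'(s)=\mu_1$ has a unique solution $s^*>0$. Define

$$L(y)=e^{s^*g(y)-\Lambda(s^*)},\qquad P^*(y)=P_0(y)L(y),\qquad L_p=1-p+pL .$$

Then $\mathbb E_{P^*}g=\mu_1$ and $J=s^*\mu_1-\Lambda(s^*)=\mathbb D(P^*\|P_0)$.

**Theorem 3.** *If the pair is not regular, then $\mathsf C_{\mathsf q,\delta}=t_\delta J$. This value is zero if $\mu_1\le\mu_0$, and is $-t_\delta\log P_0(g=g_{\max})$ if $\mu_1=g_{\max}$. For a regular pair, the following hold.*

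*(a) Suppose that some coupling of $Y^*\sim P^*$ and $Y\sim P_1$ satisfies*

$$\mathbb E\left[\frac{g(Y^*)-g(Y)}{L_p(Y^*)}\right]\ge0\quad\text{for all }p\in[0,1].\tag{4}$$

*Then $\mathsf C_{\mathsf q,\delta}=\underline{\mathsf R}=\overline{\mathsf R}=t_\delta J$.*

*(b) Suppose that $\Delta:=\mathbb E_{P^*}\log L_p-\mathbb E_{P_1}\log L_p>0$ for some $p\in(0,1)$. Then*

$$\mathsf C_{\mathsf q,\delta}\ge t_\delta\left(J+\min\left\{\frac\Delta2,\ \frac{2p\Delta^2}{(s^*b)^2}\right\}\right)>t_\delta J .$$

Both tests compare the dispersion of the score under $P_1$ and under $P^*$. Let $\nu_0,\nu_1,\nu^*$ be the laws of $g(Y)$ under $P_0,P_1,P^*$. A function on the finite set $g(\mathcal Y)$ is called convex, or concave, if its piecewise linear interpolation is.

**Theorem 4.** *For a regular pair, the following hold.*

1. *If $\nu^*\le_{\rm cx}\nu_1$, then $\mathsf C_{\mathsf q,\delta}=t_\delta J$. If $\nu_1\le_{\rm cx}\nu^*$ and $\nu_1\ne\nu^*$, then $\mathsf C_{\mathsf q,\delta}>t_\delta J$.*
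2. *Suppose that $\ell(v)=\log(\nu_1(v)/\nu_0(v))$ is finite on $g(\mathcal Y)$. If $\ell$ is convex, then $\mathsf C_{\mathsf q,\delta}=t_\delta J$. If $\ell$ is concave and not affine, then $\mathsf C_{\mathsf q,\delta}>t_\delta J$.*
3. *For $\sigma>0$, let $P_0^\sigma(y)\propto P^*(y)e^{-\sigma g(y)}$. The PPM rate is optimal for all of the channels $(P_0^\sigma,P_1)$, $\sigma>0$, if and only if $\nu^*\le_{\rm cx}\nu_1$.*

For $|\mathcal Y|\ge3$, consider the regular pairs with $P_1$ positive, $g$ injective and $\ell$ strictly convex. They form a non-empty open set, on which part 2 determines the capacity and this capacity is positive.

### D. Binary-input ternary-output channels

**Theorem 5.** *Suppose that $g$ takes at most three values, as it does when $|\mathcal Y|=3$. If the pair is not regular, or $g$ takes at most two values, then $\mathsf C_{\mathsf q,\delta}=t_\delta J$. Otherwise, let $v_1<v_2<v_3$ be the values of $g$ and let $\lambda_j=\nu_1(v_j)/\nu_0(v_j)$. Then*

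$$\mathsf C_{\mathsf q,\delta}=t_\delta J\quad\Longleftrightarrow\quad \lambda_2^{\,v_3-v_1}\le\lambda_1^{\,v_3-v_2}\,\lambda_3^{\,v_2-v_1}.\tag{5}$$

**Example 2.** In [1, Example 1], $P_0=(0.6,0.2,0.2)$, $P_1=(0.2,0.2,0.6)$ and $g=(-\log c,0,\log3)$, where $c>0$ is a parameter. Here $\mu_1-\mu_0=0.4\log(3c)$, so the capacity is zero for $c\le1/3$. By Theorem 5, the capacity equals the PPM rate for $c\in(0,1]\cup[3,\infty)$ and strictly exceeds it for $1<c<3$.

### E. Comparison with earlier upper bounds

The upper bound $\overline{\mathsf R}_{\rm ZT}$ of [1, Theorem 2] is $t_\delta\min\mathbb D(V_1\|V_0)$ over the *maximal* auxiliary channels. These have $U\in\mathcal Y$, with $g(U)\ge g(Y)$ when $X=1$ and $g(U)\le g(Y)$ when $X=0$.

For binary inputs, the non-covert genie-aided bound in [15, Lemma 1] uses the weaker *letterwise* condition: $m_0(u)\ge m_1(u)$ whenever $V_0(u)V_1(u)>0$. Its covert analogue $\overline{\mathsf R}_{\rm let}$ is $t_\delta\inf\mathbb D(V_1\|V_0)$ over the auxiliary channels satisfying this condition.

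**Proposition 1.** *We always have $\overline{\mathsf R}\le\overline{\mathsf R}_{\rm let}\le\overline{\mathsf R}_{\rm ZT}$. For a regular pair, $\overline{\mathsf R}_{\rm ZT}>t_\delta J$ unless $\nu_1=\nu^*$, and $\overline{\mathsf R}_{\rm let}>t_\delta J$ unless $\nu^*\le_{\rm cx}\nu_1$.*

For fixed $P_0$ and $g$, the equation $\nu_1=\nu^*$ confines $\nu_1$ to a curve. So for $|\mathcal Y|\ge3$, the bounds of [1] meet at a positive value only on a null set of pairs. The next example shows that Theorem 2 can be tight when the letterwise bound is not.

**Example 3.** Let $\mathcal Y=\{0,\dots,4\}$, $g(y)=y\log2$, and

$$P_0=\tfrac1{31}(16,8,4,2,1),\qquad P_1=\tfrac1{70}(20,8,7,22,13).$$

Then $s^*=1$, $P^*$ is uniform, $L(y)=31\cdot2^y/80$ and $J=\log(31/20)$. Use the following coupling.

| $(Y^*,Y)$ | (0,0) | (1,0) | (1,1) | (2,2) | (2,3) | (3,3) | (4,3) | (4,4) |
|---|---|---|---|---|---|---|---|---|
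| $70\times$ probability | 14 | 6 | 8 | 7 | 7 | 14 | 1 | 13 |

The left side of (4) is

$$\frac{\log2}{70}\left(\frac6{L_p(1)}-\frac7{L_p(2)}+\frac1{L_p(4)}\right).$$

This is non-negative, because $7L_p(2)=6L_p(1)+L_p(4)$ and $1/x$ is convex. On the other hand, $\nu^*\le_{\rm cx}\nu_1$ fails, because $\mathbb E_{P_1}(Y-3)^+=13/70<14/70=\mathbb E_{P^*}(Y-3)^+$. Therefore

$$\mathsf C_{\mathsf q,\delta}=\overline{\mathsf R}=t_\delta\log\tfrac{31}{20}<\overline{\mathsf R}_{\rm let}.$$

## V. Proof of Theorem 1 (Lower Bound)

Fix $(p,\rho,s,a)$ as in (2), $t\in(0,t_\delta)$ and $\eta>0$. Put $l=\lfloor t\sqrt n\rfloor$, $f=f_{p,s,a}$ and

$$r_0=\rho\big[p(s\mu_1+a)-r(p)\big]-\log\mathbb E_{P_0}f^\rho .$$

The numerator in (2) is $r_0+r(p)$. We construct a reliable keyless code whose words all have weight $l$, and then make it covert.

### A. A two-layer PPM code

**Lemma 1.** *There are keyless codes of length $n$, constant weight $l$ and size $M$ whose maximal error probability tends to zero and for which*

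$$\liminf_n\frac{\log M}{l}\ge\frac{r_0+r(p)-2\eta}{p}.$$

*Proof.* Let $N=\lceil l/p\rceil$ and $w=\lfloor n/N\rfloor$, so that $l/N\to p$ and $w\to\infty$. Divide the first $Nw$ positions into $N$ chunks of length $w$. A *cloud* consists of one independent uniform position in each chunk. A *satellite* of a cloud has ones on a uniform $l$-subset of the cloud and zeros elsewhere.

Draw $M_0$ clouds, and $M_1$ satellites of each, with all choices independent. Here

$$M_0=\max\{1,\lfloor e^{N(r_0-\eta)}\rfloor\},\qquad M_1=\max\{1,\lfloor e^{N(r(p)-\eta)}\rfloor\}.$$

The satellites are the codewords. Let $\tau=l\mu_1-l^{2/3}$. By Chebyshev's inequality, the transmitted word has score at least $\tau$ with probability $1-o(1)$. We show that, with probability $1-o(1)$, no competitor does.

A uniform $l$-subset $S$ of $\{1,\dots,N\}$ is a Bernoulli($p$) subset conditioned on having size $l$. The conditioning event has probability $\beta_N=e^{-o(N)}$. Hence, for fixed $y_1,\dots,y_N$ and any $s'\ge0$, $a'\in\mathbb R$, Markov's inequality gives

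$$\mathbb P\Big(\sum_{j\in S}g(y_j)\ge\tau\Big)\le\beta_N^{-1}e^{-s'\tau-a'l}\prod_{j=1}^Nf_{p,s',a'}(y_j).\tag{6}$$

*Competitors in the transmitted cloud.* Choose $(s',a')$ that attains the supremum defining $r(p)$ to within $\eta/2$. Given the cloud and the transmitted word, the $N$ outputs on the cloud are independent; $l$ have law $P_1$ and the others have law $P_0$. So with probability $1-o(1)$,

$$\sum_j\log f_{p,s',a'}(Y_j)\le N\big(\mathbb E_{P_p}\log f_{p,s',a'}+\eta/4\big).$$

The subsets defining the other satellites are independent of these outputs. On the displayed event, (6) bounds the probability that one of them reaches $\tau$ by

$$(M_1-1)\,e^{-N(r(p)-3\eta/4)+o(N)}\le e^{-N\eta/4+o(N)} .$$

*Competitors in other clouds.* Given the transmitted word, the outputs $\widetilde Y_1,\dots,\widetilde Y_N$ on another random cloud are independent. Each has law $P_0$ or $P_{1/w}$, so $\mathbb Ef(\widetilde Y_j)^\rho=(1+O(1/w))\,\mathbb E_{P_0}f^\rho$.

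We use (6), the inequality $\min\{1,z\}\le z^\rho$, and $M_1\le e^{Nr(p)}$. The probability that some satellite of this cloud reaches $\tau$ is at most

$$\mathbb E\Big[\Big(M_1\beta_N^{-1}e^{-s\tau-al}\prod_jf(\widetilde Y_j)\Big)^{\rho}\Big]\le e^{-Nr_0+o(N)} .$$

A union bound over the $M_0-1$ other clouds gives $e^{-N\eta+o(N)}$.

Thus some realization of the code has vanishing average error probability. Keeping its best $\lceil M_0M_1/2\rceil$ words makes the maximal error probability vanish, and leaves $\log M\ge N(r_0+r(p)-2\eta)-O(1)$. ∎

### B. Analysis of covertness

Let $D_Q=\mathbb D(Q_1\|Q_0)>0$ and $K=\lfloor e^{t_\delta D_Q\sqrt n}\rfloor$.

**Lemma 2.** *For all large $n$ and every code of length $n$ and constant weight $l$, there are $K$ coordinate permutations with the following property. If the key selects the permutation applied to the code, then $\mathbb D(\widehat Q^n\|Q_0^{\otimes n})\le\delta$.*

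*Proof.* Draw the permutations independently and uniformly. By convexity of relative entropy, it suffices to bound the expected divergence for one fixed message. Its $K$ codewords $\mathbf X_1,\dots,\mathbf X_K$ are independent and uniform on the words of weight $l$.

Let $Q_{\mathbf x}$ be the warden's output law on input $\mathbf x$. Put $\bar Q=\mathbb E\,Q_{\mathbf X_1}$, and let $\mathbf Z$ be the warden's output on input $\mathbf X_1$. As in [19], symmetry and Jensen's inequality over $\mathbf X_2,\dots,\mathbf X_K$ give

$$\mathbb E\,\mathbb D\Big(\frac1K\sum_kQ_{\mathbf X_k}\Big\|Q_0^{\otimes n}\Big)\le\mathbb D(\bar Q\|Q_0^{\otimes n})+\mathbb E\log\Big(1+\frac{Q_{\mathbf X_1}(\mathbf Z)}{K\bar Q(\mathbf Z)}\Big).\tag{7}$$

Consider the last term. Since $t<t_\delta$, there is $\gamma>0$ with $\log K\ge l(D_Q+3\gamma)$ for large $n$. The variable $\log(Q_{\mathbf X_1}(\mathbf Z)/Q_0^{\otimes n}(\mathbf Z))$ is a sum of $l$ bounded i.i.d. terms of mean $D_Q$. It exceeds $l(D_Q+\gamma)$ with probability at most $e^{-\gamma' l}$, for some $\gamma'>0$. Since $\mathbf Z\sim\bar Q$, we also have

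$$\mathbb P\big(\bar Q(\mathbf Z)<e^{-\gamma l}Q_0^{\otimes n}(\mathbf Z)\big)\le e^{-\gamma l}.$$

Finally, $Q_{\mathbf X_1}\le2^n\bar Q$ always. The last term of (7) is therefore at most

$$e^{-\gamma l}+(n+1)(e^{-\gamma'l}+e^{-\gamma l})=o(1).$$

For the first term, let $v=\lfloor n/l\rfloor$. A uniform word of weight $l$ is a uniformly permuted PPM word with $l$ chunks of length $v$, padded with zeros. By convexity,

$$\mathbb D(\bar Q\|Q_0^{\otimes n})\le l\,\mathbb E[(1+T)\log(1+T)],\qquad T=\frac1v\sum_{j=1}^v\Big(\frac{Q_1(Z_j)}{Q_0(Z_j)}-1\Big),$$

where the $Z_j$ are i.i.d. with law $Q_0$. We have $\mathbb ET=0$, $\mathbb ET^2=\chi_2(Q_1\|Q_0)/v$ and $\mathbb E|T|^3=O(v^{-3/2})$. Moreover, $(1+z)\log(1+z)\le z+z^2/2+|z|^3/2$ for $z\ge-1$. Hence (7) is at most $t^2\chi_2(Q_1\|Q_0)/2+o(1)$, which is below $\delta$ for large $n$. ∎

Permuting the coordinates of a code does not change its error probabilities. Lemmas 1 and 2 therefore achieve the rate $t(r_0+r(p)-2\eta)/p$ with key rate $t_\delta D_Q$. Since $t<t_\delta$, $\eta>0$ and $(p,\rho,s,a)$ were arbitrary, Theorem 1 follows. ∎

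## VI. Proof of Theorem 2 (Upper Bound)

We first compute the mean score of a posterior sample.

**Lemma 3.** *Let $\mathbf X$ be any random vector in $\{0,1\}^n$, and let $(\mathbf Y,\mathbf U)$ be its output through a memoryless auxiliary channel. Given $\mathbf U$, draw $\mathbf X'$ from $P_{\mathbf X|\mathbf U}$, independently of $(\mathbf X,\mathbf Y)$. Put $p_i=\mathbb P(X_i=1|\mathbf U_{\setminus i})$. Then*

$$\mathbb E\big[G(\mathbf X',\mathbf Y)-G(\mathbf X,\mathbf Y)\big]=\sum_{i=1}^n\mathbb E\big[p_i(1-p_i)A(p_i)\big].$$

*Proof.* Fix $i$, condition on $\mathbf U_{\setminus i}$, and write $p=p_i$. The pair $(Y_i,U_i)$ depends on $\mathbf U_{\setminus i}$ only through $X_i$. So, conditionally, $X_i$ is Bernoulli($p$) and $(Y_i,U_i)$ is its output through $P_{YU|X}$. Given also $(X_i,Y_i)$ and $U_i=u$, the variable $X_i'$ has mean

$$\hat p(u)=\frac{pV_1(u)}{(1-p)V_0(u)+pV_1(u)} .$$

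Summing over the letters $u$ of positive conditional probability, the conditional mean of $(X_i'-X_i)g(Y_i)$ is

$$\sum_u\Big[(1-p)V_0(u)\,\hat p(u)\,m_0(u)-pV_1(u)\,(1-\hat p(u))\,m_1(u)\Big]=p(1-p)A(p).$$

Now take expectations and sum over $i$. ∎

Admissibility allows $A$ to vanish, so we need a way to make it positive. Let $\zeta=P_0(g=g_{\max})>0$. Define an auxiliary output by $U^\circ=1$ if $X=1$ or $g(Y)=g_{\max}$, and $U^\circ=0$ otherwise. For this channel,

$$\mathbb D(V_1^\circ\|V_0^\circ)=\log\frac1\zeta,\qquad A^\circ(p)=\frac{\zeta(g_{\max}-\mu_1)}{(1-p)\zeta+p}\ge\kappa:=\zeta(g_{\max}-\mu_1).\tag{8}$$

**Lemma 4.** *Fix an admissible auxiliary channel with $D=\mathbb D(V_1\|V_0)<\infty$, and fix $\eta\in(0,1)$. There is a constant $B_\eta$ such that every keyless code, of any length, with constant weight $l$, size $M$ and maximal error probability at most $\epsilon<1$ satisfies*

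$$(1-\epsilon)\log M\le\log2+l\Big(D+\eta\log\frac e\zeta+B_\eta\,\epsilon\Big).$$

*Proof.* The codewords are distinct, because ties are errors and $\epsilon<1$. Let $\mathbf X$ be uniform on the code. For any auxiliary channel,

$$I(\mathbf X;\mathbf U)\le\mathbb E\,\mathbb D(P_{\mathbf U|\mathbf X}\|V_0^{\otimes n})=l\,\mathbb D(V_1\|V_0).\tag{9}$$

*Case 1: $\mu_1<g_{\max}$.* At each position, independently, use the given auxiliary channel with probability $1-\eta$ and the channel in (8) with probability $\eta$. Include this choice in the auxiliary output. The mixed channel has divergence at most $D+\eta\log(1/\zeta)$, and its function $A$ is at least $\eta\kappa>0$ on $[0,1]$. Apply Lemma 3 to it.

When decoding is correct, no codeword outscores $\mathbf X$. In any event, two words of weight $l$ have scores differing by at most $lb$. Hence

$$\eta\kappa\sum_i\mathbb E[p_i(1-p_i)]\le\mathbb E\big[G(\mathbf X',\mathbf Y)-G(\mathbf X,\mathbf Y)\big]\le\epsilon\, lb.\tag{10}$$

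We turn (10) into a bound on $H(\mathbf X|\mathbf U)$ that does not depend on the length. Let $\iota(p)$ be the mutual information of the channel $(P_0,P_1)$ with a Bernoulli($p$) input. It is continuous, vanishes at $p=1$, and satisfies $\iota(p)\le p\,\mathbb D(P_1\|P_0)$. Choose $\bar p<1$ such that $\iota(p)\le\eta p$ on $[\bar p,1]$, and put $B=\mathbb D(P_1\|P_0)/(1-\bar p)$. Then

$$\iota(p)\le\eta p+Bp(1-p)\qquad(0\le p\le1).$$

Let $\widetilde{\mathbf Y}$ be a fresh output of the receiver's channel, independent of $\mathbf U$ given $\mathbf X$. Using (10) and $\sum_i\mathbb Ep_i=l$,

$$I(\mathbf X;\widetilde{\mathbf Y}|\mathbf U)\le\sum_i\big[H(\widetilde Y_i|\mathbf U_{\setminus i})-H(\widetilde Y_i|X_i)\big]=\sum_i\mathbb E\,\iota(p_i)\le\eta l+\frac{Bb}{\eta\kappa}\,\epsilon l .$$

Fano's inequality gives $H(\mathbf X|\widetilde{\mathbf Y})\le\log2+\epsilon\log M$. Substituting these two bounds and (9) into

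$$\log M\le I(\mathbf X;\mathbf U)+I(\mathbf X;\widetilde{\mathbf Y}|\mathbf U)+H(\mathbf X|\widetilde{\mathbf Y})$$

proves the claim with $B_\eta=Bb/(\eta\kappa)$.

*Case 2: $\mu_1=g_{\max}$.* Now $U_i^\circ=1$ exactly when $g(Y_i)=g_{\max}$. The word $\mathbf X$ is supported on these positions, and any other codeword supported on them causes a tie. So $\mathbf X$ can be recovered from $\mathbf U^\circ$ with error probability at most $\epsilon$. By (9) and Fano's inequality,

$$(1-\epsilon)\log M\le\log2+l\log(1/\zeta).$$

It remains to show that $D\ge\log(1/\zeta)$. Since $V_1\ll V_0$, the condition $A(0)\ge0$ says that $\mathbb E_{V_1}m_0\ge\mu_1$. Apply (1) with $f=sm_0$ for $s\ge0$, and then Jensen's inequality. This gives $D\ge s\mu_1-\Lambda(s)$, and the right side tends to $\log(1/\zeta)$ as $s\to\infty$. ∎

Now consider a sequence of codes as in Definition 1. Let $n\alpha_n$ be the average codeword weight. Superadditivity and convexity of relative entropy give

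$$n\,\mathbb D\big((1-\alpha_n)Q_0+\alpha_nQ_1\,\big\|\,Q_0\big)\le\mathbb D(\widehat Q^n\|Q_0^{\otimes n})\le\delta+o(1).$$

Since $Q_1\neq Q_0$, this forces $\alpha_n\to0$. The left side is then $(1+o(1))\,n\alpha_n^2\chi_2(Q_1\|Q_0)/2$. Hence $n\alpha_n\le(t_\delta+o(1))\sqrt n$, as in [3], [4].

Some key has a sub-code of average weight at most $n\alpha_n$. By Markov's inequality, at least a fraction $\eta/(1+\eta)$ of its words have weight at most $(1+\eta)(t_\delta+o(1))\sqrt n$. Among these, keep the words of the most common weight. The resulting constant-weight code has $\log M\ge\log|\mathcal M|-O(\log n)$ and vanishing maximal error probability. By Lemma 4,

$$\limsup_n\frac{\log|\mathcal M|}{\sqrt n}\le(1+\eta)\,t_\delta\Big(D+\eta\log\frac e\zeta\Big).$$

Let $\eta\to0$ and take the infimum over admissible channels. ∎

## Appendix A: Proof of Theorem 3

By Theorems 1 and 2, $0\le t_\delta J\le\underline{\mathsf R}\le\mathsf C_{\mathsf q,\delta}\le\overline{\mathsf R}$.

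If $\mu_1\le\mu_0$, a constant $U$ has $A\equiv\mu_0-\mu_1\ge0$ and divergence zero, so all these quantities vanish. If $\mu_1=g_{\max}$, the channel in (8) is admissible and has divergence $\log(1/\zeta)=J$. This covers the non-regular pairs.

(a) Let $U=Y$ when $X=0$, and let $(U,Y)$ be distributed as $(Y^*,Y)$ when $X=1$. Then $V_0=P_0$, $V_1=P^*$ and $m_0=g$. Therefore

$$A(p)=\sum_u\frac{P^*(u)\,(g(u)-m_1(u))}{L_p(u)},$$

which is the left side of (4). The channel is thus admissible, and its divergence is $\mathbb D(P^*\|P_0)=J$.

(b) Take $s=s^*$ and $a=-\Lambda(s^*)$. Then $f_{p,s,a}=L_p$ and $r(p)\ge pJ-\mathbb E_{P_p}\log L_p$. Let $P_p^*=(1-p)P_0+pP^*=P_0L_p$. With $\rho=1-\theta$, the numerator in (2) is at least

$$pJ-\theta\,\mathbb E_{P_p}\log L_p-\log\mathbb E_{P_p^*}L_p^{-\theta}.$$

The function $\log L_p$ has range of length at most $s^*b$. Hoeffding's lemma therefore gives

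$$\log\mathbb E_{P_p^*}L_p^{-\theta}\le-\theta\,\mathbb E_{P_p^*}\log L_p+\theta^2(s^*b)^2/8 .$$

So the numerator is at least $pJ+\theta p\Delta-\theta^2(s^*b)^2/8$. For $\theta=\min\{1,4p\Delta/(s^*b)^2\}$, this is at least $p(J+\theta\Delta/2)$. ∎

## Appendix B: Proofs of Theorems 4 and 5

For a regular pair, the signed measure $d=\nu_1-\nu^*$ integrates every affine function to zero.

*Theorem 4, part 1.* If $\nu^*\le_{\rm cx}\nu_1$, take a coupling $V^*\sim\nu^*$, $V\sim\nu_1$ as in (F1). Given $(V^*,V)$, draw $Y^*\sim P^*(\cdot|g=V^*)$ and $Y\sim P_1(\cdot|g=V)$ independently. Then $\mathbb E[g(Y)|Y^*]=g(Y^*)$, so (4) holds with equality.

For the reverse order, note that $v\mapsto\log(1-p+pe^{s^*v-\Lambda(s^*)})$ is strictly convex for $0<p<1$. Hence $\nu_1\le_{\rm cx}\nu^*$ and $\nu_1\ne\nu^*$ imply $\Delta>0$.

*Theorem 4, part 2.* We use the classical cut criterion of Karlin and Novikoff (see [20, Sec. 3.A]). The sign of $d(v)$ is that of $\ell(v)-s^*v+\Lambda(s^*)$. If $\ell$ is convex and $d\neq0$, then $\{d<0\}=g(\mathcal Y)\cap[v',v'']$ for some $v'\le v''$.

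Given a convex $\varphi$, subtract from it the line that agrees with it at $v'$ and $v''$, or a supporting line if $v'=v''$. The difference is non-positive where $d<0$ and non-negative elsewhere on $g(\mathcal Y)$. Thus $\sum_v\varphi(v)d(v)\ge0$, which means that $\nu^*\le_{\rm cx}\nu_1$.

If $\ell$ is concave, the same argument applied to $-d$ gives $\nu_1\le_{\rm cx}\nu^*$. If $\ell$ is not affine, then $d\ne0$. In both cases part 1 applies.

*Theorem 4, part 3.* Each channel $(P_0^\sigma,P_1)$ is regular, with tilting parameter $\sigma$ and tilted law $P^*$. So the "if" direction follows from part 1.

If the order fails, (F2) gives a $\tau$ with

$$h:=\mathbb E_{P^*}(g-\tau)^+-\mathbb E_{P_1}(g-\tau)^+>0 .$$

For the channel $(P_0^\sigma,P_1)$, choose $p\in(0,1)$ so that $L_p=(1-p)(1+e^{\sigma(g-\tau)})$. Since $0\le\log(1+e^z)-z^+\le\log2$, we get $\Delta\ge\sigma h-\log2$. This is positive for large $\sigma$, and Theorem 3(b) applies. ∎

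*Theorem 5.* Non-regular pairs are covered by Theorem 3. If the pair is regular and $g$ takes two values, then $d=0$ and Theorem 4 applies. If $g$ takes three values, then for some real $\theta$,

$$\big(d(v_1),d(v_2),d(v_3)\big)=\theta\,\big(v_3-v_2,\ -(v_3-v_1),\ v_2-v_1\big).$$

If $\theta\ge0$, then $\nu^*\le_{\rm cx}\nu_1$. If $\theta<0$, then $\nu_1\le_{\rm cx}\nu^*$ and $\nu_1\ne\nu^*$. By Theorem 4, the PPM rate is optimal exactly when $\theta\ge0$.

Finally, $\lambda_j=e^{s^*v_j-\Lambda(s^*)}+d(v_j)/\nu_0(v_j)$. The exponential terms alone satisfy the inequality in (5) with equality. A positive $\theta$ lowers its left side and raises its right side, and a negative $\theta$ does the opposite. So the inequality holds exactly when $\theta\ge0$. ∎

## Appendix C: Proof of Proposition 1

A maximal channel has $m_1(u)\le g(u)\le m_0(u)$, so it satisfies the letterwise condition. The letterwise condition makes every term of (3) non-negative. This proves the ordering of the three bounds.

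For an increasing function $\varphi$ on $[g_{\max}-b,g_{\max}]$, put

$$\Phi(\varphi)=\mathbb E_{P_1}\varphi(g)-\log\mathbb E_{P_0}e^{\varphi(g)} .$$

For a maximal channel, (1) with $f(u)=\varphi(g(u))$ gives $\mathbb D(V_1\|V_0)\ge\Phi(\varphi)$. Hence $\overline{\mathsf R}_{\rm ZT}\ge t_\delta\Phi(\varphi)$.

Suppose in addition that $\varphi$ is concave and $e^\varphi$ is convex. For a letterwise channel with $V_1\ll V_0$, Jensen's inequality gives

$$\mathbb E_{V_1}\varphi(m_0)\ge\mathbb E_{V_1}\varphi(m_1)\ge\mathbb E_{P_1}\varphi(g),\qquad\mathbb E_{V_0}e^{\varphi(m_0)}\le\mathbb E_{P_0}e^{\varphi(g)} .$$

Applying (1) with $f=\varphi(m_0)$ shows that $\overline{\mathsf R}_{\rm let}\ge t_\delta\Phi(\varphi)$.

Now let the pair be regular, and take $\varphi_\epsilon(v)=s^*v-\epsilon\psi(v)$ with $\psi$ smooth. For small $\epsilon>0$, the function $\varphi_\epsilon$ is increasing and $e^{\varphi_\epsilon}$ is convex, because $s^*>0$. Also,

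$$\Phi(\varphi_\epsilon)=J+\epsilon\big(\mathbb E_{P^*}\psi(g)-\mathbb E_{P_1}\psi(g)\big)+O(\epsilon^2).$$

If $\nu_1\ne\nu^*$, some polynomial $\psi$ makes the coefficient of $\epsilon$ positive. Hence $\overline{\mathsf R}_{\rm ZT}>t_\delta J$.

If $\nu^*\le_{\rm cx}\nu_1$ fails, then by (F2) the coefficient is positive for $\psi(v)=\beta^{-1}\log(1+e^{\beta(v-\tau)})$, with a suitable $\tau$ and a large $\beta$. This $\psi$ is convex, so $\varphi_\epsilon$ is concave. Hence $\overline{\mathsf R}_{\rm let}>t_\delta J$. ∎
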